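# A Short Proof of the Algorithmic Luckiness Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithmic luckiness framework of Herbrich and Williamson (2002) bounds the prediction error of a learning algorithm in terms of the hypotheses that the algorithm can reach from a double sample. The earlier derivations of its two main theorems combine a symmetrisation of tail probabilities with concentration or counting arguments. In this paper we obtain both theorems from one short lemma which needs none of these tools. We bound the expectations of a single product $W$ and of its reciprocal, and join the two bounds by the inequality $v+1/v\ge 2$. The assumptions are unchanged and no constant is lost. The same proof halves the scale term of the agnostic bound and removes the $\log m$ penalty for choosing the complexity after seeing the data.

## 1. Introduction

Most classical guarantees in statistical learning theory hold uniformly over a hypothesis space (Vapnik and Chervonenkis, 1971). They therefore take little account of either the observed sample or the algorithm used. The luckiness framework of Shawe-Taylor et al. (1998) brought the sample into the complexity measure, and Herbrich and Williamson (2002) brought in the algorithm as well. The main results of the latter paper are its Theorems 8 and 9, a bound for binary losses at zero training error and a bound for general bounded losses.

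In this paper we give one elementary and self-contained proof of both results. After fixing the learning model (Section 2) we recall the earlier proofs and the obstacle to shortening them (Section 3). We then state the two theorems, the second in a slightly sharper form, together with a version which holds at all complexity levels at once (Section 4). Finally, we describe the new argument and its relation to previous work (Section 5). The complete proofs are in Appendix A.

### 1.1 Notation and Background

We write $\mathcal Z=\mathcal X\times\mathcal Y$ for the set of examples and $\mathbb I$ for the indicator function. A *double sample* $\boldsymbol z\in\mathcal Z^{2m}$ consists of a training sample $\boldsymbol z_{[1:m]}=(z_1,\dots,z_m)$ and a *ghost sample* $(z_{m+1},\dots,z_{2m})$. A *swapping* of $\boldsymbol z$ is the result of exchanging $z_i$ and $z_{m+i}$ for all $i$ in some subset of $\{1,\dots,m\}$. Averages over swappings are taken over all $2^m$ subsets. As usual, the events and random variables that occur are assumed to be measurable.

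For real functions $f,g$ on $\mathcal Z$ let
$$
\rho^{\boldsymbol z}(f,g):=\frac1{2m}\sum_{i=1}^{2m}|f(z_i)-g(z_i)| .
$$
This distance does not change when $\boldsymbol z$ is permuted. The *covering number* $\mathcal N(\tau,\mathcal F,\rho^{\boldsymbol z})$ is the least size of a set $C$ of functions such that each $f\in\mathcal F$ is at distance less than $\tau$ from some $c\in C$. If the members of $\mathcal F$ take values in $[0,1]$, then by truncation we may assume the same of $C$.

For binary classes we take binary covers, so that the covering number at scale $\frac1{2m}$ is the number of distinct restrictions to $\boldsymbol z$. This is the convention of Herbrich and Williamson (2002, footnote 4). Real-valued covers of binary classes are treated at the end of Appendix A.2.

We shall use three elementary inequalities:
$$
1+x\le e^x,\qquad b^a\le 1+a(b-1),\qquad v+\frac1v\ge 2, \tag{1}
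$$
where $x\in\mathbb R$, $a\in[0,1]$ and $b,v>0$. The second holds because $b^a$ is convex in $a$.

## 2. The Learning Model

A learning algorithm $\mathcal A$ maps each finite sample to a hypothesis $h\in\mathcal Y^{\mathcal X}$. Its output may depend on the order of the sample. Examples are drawn independently from an unknown distribution $\mathbf P_{\mathsf Z}$. Throughout, $\mathbf Z$ is a random double sample and $\mathbf S:=\mathbf Z_{[1:m]}$ is the training sample.

**Definition 1 (Prediction and training error)** *For a loss $l:\mathcal Y\times\mathcal Y\to[0,1]$ and a hypothesis $h$, let $l_h(x,y):=l(h(x),y)$, and let $\mathcal L_l(\mathcal H):=\{l_h\mid h\in\mathcal H\}$. The prediction error and the training error of $\mathcal A$ on $\boldsymbol s\in\mathcal Z^m$ are*
$$
R(\boldsymbol s):=\mathbf E_{\mathsf Z}\big[l_{\mathcal A(\boldsymbol s)}(\mathsf Z)\big],\qquad
\widehat R(\boldsymbol s):=\frac1m\sum_{i=1}^m l_{\mathcal A(\boldsymbol s)}(s_i).
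$$

Herbrich and Williamson denote these quantities by $R_l[\mathcal A(\boldsymbol s)]$ and $\widehat R_l[\mathcal A(\boldsymbol s),\boldsymbol s]$.

## 3. The Classical Recipe for Luckiness Bounds

Herbrich and Williamson (2002) carry out the following steps twice, once for each theorem. The lemma and theorem numbers in this list are theirs.

1. A symmetrisation lemma replaces the prediction error by the error on the ghost sample. The binary case (Lemma 22) needs a binomial tail estimate, and the bounded case (Lemma 23) uses the inequality of Hoeffding (1963).
2. The double samples whose covering number is unexpectedly large are discarded.
3. The permutations of a double sample are sorted by luckiness, and the longest initial segment with a small cover is identified.
4. After a union bound over this cover, a specially constructed measure on permutations reduces the problem to swappings (Theorem 24).
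5. The proportion of bad swappings is bounded by counting in the binary case, and by Lemma 25 and a second use of Hoeffding's inequality in the bounded case.

The simplest earlier route we know of is that of Mendelson and Philips (2003, 2004). They prove a symmetrisation theorem for random classes of functions, and show that algorithmic luckiness provides such a class with small coordinate projections. This clarifies the middle steps, but a symmetrisation of tail probabilities and a tail bound for random signs are still required.

For a fixed hypothesis space, step 1 can be replaced by Jensen's inequality; Portier (2026) does so even for relative deviations. Step 2 stands in the way of this shortcut. The discarded event depends on the ghost sample, and on its complement the ghost error need not be an unbiased estimate of the prediction error.

Several later bounds for sample-dependent classes do not face this problem, because they take the worst case of the complexity over double samples (Foster et al., 2019, Theorem 1; Sachs et al., 2023) or its average over the ghost sample (Grünwald et al., 2021). In the luckiness framework the complexity is controlled only with high probability.

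## 4. The Algorithmic Luckiness Bounds

The following two definitions are due to Herbrich and Williamson (2002).

**Definition 2 (Algorithmic luckiness and lucky sets)** *An algorithmic luckiness $L$ assigns a real number $L(\mathcal A,\boldsymbol s)$ to an algorithm and a sample. The lucky set of $\boldsymbol z\in\mathcal Z^{2m}$ is*
$$
\mathcal H_{\mathcal A}(L,\boldsymbol z):=\Big\{\mathcal A(\boldsymbol z'_{[1:m]})\ \Big|\ \boldsymbol z'\text{ is a permutation of }\boldsymbol z,\ \ L(\mathcal A,\boldsymbol z'_{[1:m]})\ge L(\mathcal A,\boldsymbol z_{[1:m]})\Big\}.
$$

**Definition 3 ($\omega$-smallness)** *For given $\mathcal A$ and $l$, we call $L$ $\omega$-small at scale $\tau$ if*
$$
\mathbf P\Big(\mathcal N\big(\tau,\mathcal L_l(\mathcal H_{\mathcal A}(L,\mathbf Z)),\rho^{\mathbf Z}\big)>\omega\big(L(\mathcal A,\mathbf S),l,m,\delta,\tau\big)\Big)<\delta
$$
*for every $m\in\mathbb N$, every $\delta\in(0,1]$ and every $\mathbf P_{\mathsf Z}$.*

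In the two theorems below, the algorithm $\mathcal A$, the distribution $\mathbf P_{\mathsf Z}$, the sample size $m\ge1$, the integer $d\ge0$ and the number $\delta\in(0,1]$ are arbitrary.

**Theorem 4 (Algorithmic luckiness bound for binary losses)** *Let $l$ take values in $\{0,1\}$ and let $L$ be $\omega$-small at scale $\frac1{2m}$. With probability at least $1-\delta$, the conditions $\widehat R(\mathbf S)=0$ and $\omega\big(L(\mathcal A,\mathbf S),l,m,\frac\delta4,\frac1{2m}\big)\le2^d$ imply*
$$
R(\mathbf S)\le\frac2m\Big(d+\log_2\frac4\delta\Big).
$$

**Theorem 5 (Algorithmic luckiness bound for bounded losses)** *Let $l$ take values in $[0,1]$ and let $L$ be $\omega$-small at scale $\tau$. With probability at least $1-\delta$, the condition $\omega\big(L(\mathcal A,\mathbf S),l,m,\frac\delta4,\tau\big)\le2^d$ implies*
$$
R(\mathbf S)\le\widehat R(\mathbf S)+\sqrt{\frac8m\Big(d+\log_2\frac4\delta\Big)}+2\tau .
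$$

Theorem 4 is Theorem 8 of Herbrich and Williamson (2002). Theorem 5 is their Theorem 9 with $2\tau$ in place of $4\tau$. Both are proved in Appendix A.2.

In applications one wishes to choose $d$ after seeing the sample. The original paper achieves this by a union bound, which replaces $\delta/4$ by $\delta/(2m)$ both inside $\omega$ and in the logarithm. Our proof shows that no such replacement is needed (Appendix A.3).

**Corollary 6 (All complexity levels at once)** *In each of Theorems 4 and 5, with probability at least $1-\delta$ the stated implication holds simultaneously for all integers $d\ge1$.*

## 5. A Shorter Recipe

Fix $\lambda\in(0,1)$, train on the first half of the double sample, and consider
$$
W=(1+\lambda)^{\text{total ghost loss}}\;(1-\lambda)^{\text{total training loss}\,+\,2m\tau}.
$$
The proof has three steps.

1. *$W$ is small when the lucky set is small.* If $G$ is the event that the lucky set has a cover of size $K$, averaging over swappings gives $\mathbf E[W\,\mathbb I_G]\le K$.
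2. *$1/W$ is small when the algorithm overfits.* Given the training sample, $1/W$ is a product of independent factors, so its expectation can be bounded directly.
3. *A number and its reciprocal cannot both be small.* Hence overfitting and a small lucky set rarely occur together.

The reciprocal is what removes the obstacle of Section 3. Jensen's inequality would give a lower bound on the expectation of $W$, and such a bound can be destroyed by discarding an event of small probability. An upper bound on the expectation of $1/W$ survives the discarding of any event. The outcome is the following lemma, which is proved in Appendix A.1.

**Lemma 7 (Basic lemma for lucky sets)** *Let $l$ take values in $[0,1]$, and let $\lambda\in(0,1)$, $\tau\ge0$, $K\ge1$ and $t\in\mathbb R$. Suppose that $G\subseteq\mathcal Z^{2m}$ and $B\subseteq\mathcal Z^m$ have the following properties.*

*(a) For each $\boldsymbol z\in G$ there is a set $C$ of at most $K$ functions $\mathcal Z\to[0,1]$ such that every $h\in\mathcal H_{\mathcal A}(L,\boldsymbol z)$ satisfies $\rho^{\boldsymbol z}(l_h,c)\le\tau$ for some $c\in C$.*

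*(b) For each $\boldsymbol s\in B$,*
$$
\frac{R(\boldsymbol s)}{1+\lambda}-\frac{\widehat R(\boldsymbol s)+2\tau}{1-\lambda}\ \ge\ \frac t{\lambda m}.
$$

*Then*
$$
\mathbf P(\mathbf S\in B)\le Ke^{-t}+2\,\mathbf P(\mathbf S\in B,\ \mathbf Z\notin G).
$$

Theorem 4 follows by letting $\lambda\to1$, and Theorem 5 by taking $\lambda$ small. The argument draws on earlier work as follows.

- That the lucky sets are nested, so that one cover serves many permutations, is the underlying idea of Shawe-Taylor et al. (1998) and Herbrich and Williamson (2002). We use it by selecting a least lucky swapping. Sachs et al. (2023) also work only with the hypotheses reachable by swappings.
- Exponential moments over swappings are standard in transductive PAC-Bayesian analysis (Catoni, 2007). Unequal weights on the training and ghost losses appear in Steinke and Zakynthinou (2020) and Hellström and Durisi (2021). Portier (2026) uses the limiting case $\lambda=1$, $\tau=0$ of $W$ for fixed classes. The linear factors by which we bound $W$ are those of testing by betting (Shekhar and Ramdas, 2024).
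- Step 3 is a linearised form of the Cauchy–Schwarz inequality, a familiar way of combining exponential moments. What we believe to be new is its use with step 2 to remove the ghost sample and the exceptional event together, and the resulting common proof of the two theorems.

## 6. Conclusions

We have derived both algorithmic luckiness bounds from one product statistic and the three inequalities (1). The ghost sample and the cover remain, since they are part of the definition of $\omega$-smallness, and so does one average over swappings. The two symmetrisation lemmas, the measure on permutations, the counting argument and both uses of Hoeffding's inequality are no longer needed. Since the proof only ever compares swappings, the results also hold if the lucky set is defined with swappings in place of all permutations, which makes $\omega$-smallness a weaker requirement.

## Appendix A. Proofs

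### A.1 Proof of the Basic Lemma 7

**Proof** For $f:\mathcal Z\to[0,1]$ and $\boldsymbol z\in\mathcal Z^{2m}$ let
$$
w_f(\boldsymbol z):=\prod_{i=1}^m(1-\lambda)^{f(z_i)}(1+\lambda)^{f(z_{m+i})}.
$$
This product has two properties.

(i) *For fixed $f$, the average of $w_f$ over the swappings of $\boldsymbol z$ is at most $1$.* By (1), the $i$th factor is at most
$$
\big(1-\lambda f(z_i)\big)\big(1+\lambda f(z_{m+i})\big)\le1+\lambda\big(f(z_{m+i})-f(z_i)\big).
$$
The right-hand side averages to $1$ over the two orders of the $i$th pair, and the pairs are swapped independently.

(ii) *If $\rho^{\boldsymbol z}(f,c)\le\tau$, then $(1-\lambda)^{2m\tau}w_f(\boldsymbol z)\le w_c(\boldsymbol z)$.* Both bases $1\pm\lambda$ lie between $1-\lambda$ and $(1-\lambda)^{-1}$, and the absolute differences of the exponents sum to at most $2m\tau$.

Now define
$$
W(\boldsymbol z):=(1-\lambda)^{2m\tau}\,w_{l_h}(\boldsymbol z),\qquad\text{where }h=\mathcal A(\boldsymbol z_{[1:m]}).
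$$

*Step 1.* We show that
$$
\mathbf E\big[W(\mathbf Z)\,\mathbb I_{\mathbf Z\in G}\big]\le K. \tag{2}
$$
Swapping preserves the distribution of $\mathbf Z$, so it suffices to bound the average of $W\,\mathbb I_G$ over the swappings of a fixed $\boldsymbol z$. If none of them lies in $G$, the average is $0$. Otherwise, among those in $G$ choose $\boldsymbol z^*$ with the least value of $L(\mathcal A,\boldsymbol z^*_{[1:m]})$, and let $C$ be the set which (a) provides for $\boldsymbol z^*$.

Every swapping $\boldsymbol z'\in G$ of $\boldsymbol z$ is a permutation of $\boldsymbol z^*$ whose first half is at least as lucky. Thus $\mathcal A(\boldsymbol z'_{[1:m]})\in\mathcal H_{\mathcal A}(L,\boldsymbol z^*)$. Since $\rho^{\boldsymbol z'}=\rho^{\boldsymbol z^*}$, property (ii) gives $W(\boldsymbol z')\le w_c(\boldsymbol z')$ for some $c\in C$. Hence $W\,\mathbb I_G\le\sum_{c\in C}w_c$ on all swappings of $\boldsymbol z$, and by (i) the average is at most $|C|\le K$.

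*Step 2.* Let $\boldsymbol s\in B$ and $f:=l_{\mathcal A(\boldsymbol s)}$. Using the independence of the ghost examples, then (1), and finally (b), we obtain
$$
\begin{aligned}
\mathbf E\Big[\frac1{W(\mathbf Z)}\ \Big|\ \mathbf S=\boldsymbol s\Big]
&=(1-\lambda)^{-m(\widehat R(\boldsymbol s)+2\tau)}\Big(\mathbf E_{\mathsf Z}\big[(1+\lambda)^{-f(\mathsf Z)}\big]\Big)^m\\
&\le\Big(1+\frac\lambda{1-\lambda}\Big)^{m(\widehat R(\boldsymbol s)+2\tau)}\Big(1-\frac{\lambda R(\boldsymbol s)}{1+\lambda}\Big)^m\\
&\le\exp\Big(\lambda m\Big(\frac{\widehat R(\boldsymbol s)+2\tau}{1-\lambda}-\frac{R(\boldsymbol s)}{1+\lambda}\Big)\Big)\ \le\ e^{-t}.
\end{aligned} \tag{3}
$$

*Step 3.* The inequality $v+1/v\ge2$ with $v=e^{-t}W(\mathbf Z)$ gives
$$
2\,\mathbb I_{\mathbf S\in B}\,\mathbb I_{\mathbf Z\in G}\ \le\ e^{-t}\,W(\mathbf Z)\,\mathbb I_{\mathbf Z\in G}+\frac{e^t}{W(\mathbf Z)}\,\mathbb I_{\mathbf S\in B}.
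$$
Taking expectations and applying (2) and (3), we find
$$
2\,\mathbf P(\mathbf S\in B)-2\,\mathbf P(\mathbf S\in B,\ \mathbf Z\notin G)\ \le\ Ke^{-t}+\mathbf P(\mathbf S\in B),
$$
which rearranges to the claim. ■

### A.2 Proof of the Algorithmic Luckiness Theorems 4 and 5

**Proof** Let $k:=d+\log_2(4/\delta)$, and let $\sigma$ be the scale in question, that is, $\frac1{2m}$ or $\tau$. Write $N(\boldsymbol z):=\mathcal N\big(\sigma,\mathcal L_l(\mathcal H_{\mathcal A}(L,\boldsymbol z)),\rho^{\boldsymbol z}\big)$ and put
$$
G:=\{\boldsymbol z\mid N(\boldsymbol z)\le2^d\},\qquad
F:=\Big\{\boldsymbol z\ \Big|\ N(\boldsymbol z)>\omega\big(L(\mathcal A,\boldsymbol z_{[1:m]}),l,m,\tfrac\delta4,\sigma\big)\Big\}.
$$
By $\omega$-smallness, $\mathbf P(\mathbf Z\in F)<\delta/4$.

Let $B$ be any set of training samples which satisfy the conditions of the theorem but violate its bound. Since $\omega\le2^d$ on $B$, the events $\mathbf S\in B$ and $\mathbf Z\notin G$ together imply $\mathbf Z\in F$. We claim that Lemma 7 with $K=2^d$ therefore yields
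$$
\mathbf P(\mathbf S\in B)\le2^de^{-k}+2\,\mathbf P(\mathbf S\in B,\ \mathbf Z\in F). \tag{4}
$$
This proves the theorems, because $2^de^{-k}\le2^{d-k}=\delta/4$ and the last term is less than $\delta/2$.

*Binary losses.* For $\boldsymbol z\in G$ the lucky set has at most $2^d$ distinct loss patterns on $\boldsymbol z$, so (a) holds with $\tau=0$. On $B$ we have $\widehat R=0$ and $R/(1+\lambda)\ge R/2>k/m$. Thus (b) holds with $t=\lambda k$ for every $\lambda\in(0,1)$. Letting $\lambda\to1$ in the conclusion of the lemma gives (4).

*Bounded losses.* Here (a) holds by the definition of $G$. Put $\lambda:=\sqrt{k/(2m)}$, so that $R-\widehat R-2\tau>\sqrt{8k/m}=4\lambda$ on $B$. If $\lambda\ge1$, then $B$ is empty and (4) is trivial. Otherwise, since $R\le1$, we have on $B$
$$
\frac R{1+\lambda}-\frac{\widehat R+2\tau}{1-\lambda}
=\frac1{1-\lambda}\Big(R-\widehat R-2\tau-\frac{2\lambda R}{1+\lambda}\Big)\ \ge\ 2\lambda=\frac k{\lambda m}.
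$$
Thus (b) holds with $t=k$, and (4) follows. ■

Theorem 4 remains true if binary classes may be covered by real-valued functions. Two loss patterns at distance less than $\frac1{2m}$ from the same centre differ in at most one coordinate. By parity, each centre then covers at most two patterns. We may therefore take $K=2^{d+1}$, and the failure probability is still at most $\delta/2+\delta/2$.

### A.3 Proof of Corollary 6

**Proof** Let $B_d$ be the set of training samples for which $d$ is the least positive integer at which the implication fails. These sets are disjoint, each satisfies (4), and $F$ does not depend on $d$. Summing (4) and using $e^{-\log_2(4/\delta)}\le\delta/e^2$, we obtain
$$
\mathbf P\Big(\mathbf S\in\bigcup_{d\ge1}B_d\Big)
\le\frac\delta{e^2}\sum_{d\ge1}\Big(\frac2e\Big)^d+2\,\mathbf P(\mathbf Z\in F)
<\frac{2\delta}{e^2(e-2)}+\frac\delta2<\delta .
$$
■
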